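\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dC}{d_{\mathsf{C}}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cond}{\mathsf{cond}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\F}{\mathsf{F}}

\title{A Short Proof of the Berry--Esseen Bound for\\
Averaged Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Berry--Esseen bound of Wu, Li, Wei and Rinaldo for
Temporal Difference (TD) learning with Polyak--Ruppert averaging. The bound says
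that, after $T$ independent samples and with stepsizes $\eta_0t^{-\alpha}$, the
rescaled estimation error is within $O(T^{-\alpha/2}+T^{\alpha-1})$ of its
Gaussian limit, uniformly over convex sets. The proof rests on two observations.
(i) The nonlinear part of the error is dominated by a function of the first half
of the sample plus a function of the second half, so the Berry--Esseen theorem
for independent sums is the only normal approximation needed. (ii) One
telescoping inequality controls the covariance. The two leading terms come with
numerical constants, and an example shows that the dependence of the second on
the conditioning of the noise cannot be improved.
\end{abstract}

\section{Introduction}

A confidence region built from a central limit theorem is only as accurate as the
underlying Gaussian approximation. For sums of independent random vectors, this
accuracy is quantified by the multivariate Berry--Esseen theorem. The output of
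an iterative algorithm is usually such a sum plus a small remainder. The two
parts are computed from the same data, and their dependence is the main obstacle
to a sharp bound.

In Reinforcement Learning, the basic example is policy evaluation by TD learning
\citep{sutton1988} with linear function approximation. Averaged TD iterates are
asymptotically normal \citep{ruppert1988,polyak1992}. Over convex sets,
\citet{samsonov2024} obtained the rate $T^{-1/4}$ up to logarithms, and
\citet{wu2024} improved it to $T^{-1/3}$. \citet{butyrin2025} extended the latter
rate, up to logarithms, to general linear stochastic approximation (SA). All
three papers use the Berry--Esseen inequality for nonlinear statistics of
\citet{shao2022}, which requires following the effect of resampling each
observation through the whole trajectory. \citet{cai2026} prove a refined
inequality of the same type and apply it to TD learning. More recently,
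\citet{butyrin2026} found the exact order $T^{\alpha-1}$ in fixed dimension, by
combining a high-order expansion of the iterates with a Stein coupling bound.

In this paper, we show that the theorem of \citet{wu2024} can be proved without
any of these tools. Our contributions are as follows.
\begin{enumerate}
\item \emph{A reduction to independent sums.} We cut the trajectory once, at time
$T/2$, and let each half of the sample smooth out the remainder produced by the
other. Only second moments of the iterates are used.

\item \emph{A direct treatment of the covariance.} The averaging weights satisfy
a backward recursion. Taking norms and summing it yields the term $T^{\alpha-1}$.

\item \emph{Explicit leading coefficients.} We obtain numerical constants, and we
show that the coefficient of $T^{\alpha-1}$ must in general be linear in the
condition number of the noise covariance.
\end{enumerate}

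{\bf Sources of the ideas.} Isolating a part of a remainder that is independent
of a block of observations is an old device in the study of $U$-statistics
\citep{chan1977,callaert1978}. The closest precedent we know is
\citet[Section~3.1]{liu2026}, where the union bound and conditioning of our
Lemma~\ref{lem:split} are used for scalar degenerate $U$-statistics. There, each
term of the remainder involves a bounded number of observations, and so misses
one of finitely many blocks. The TD remainder contains products of arbitrarily
many observations, and the new step is to separate it nonetheless. The
decomposition of the averaged error and a qualitative form of
Lemma~\ref{lem:weights} go back to \citet{polyak1992}. Lemmas~\ref{lem:step}
and~\ref{lem:mse} are standard
\citep{chung1954,tsitsiklis1997,bhandari2018,wu2024}, and we include their
proofs.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms,
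$\|\cdot\|_\F$ for the Frobenius norm, and $\cond(\cdot)$ for the condition
number. The convex distance is $\dC(P,Q)=\sup_{\cC}|P(\cC)-Q(\cC)|$, where $\cC$
ranges over convex Borel subsets of $\R^d$ and a random vector stands for its
law. This distance is invariant under invertible affine maps and is at most the
total variation distance $d_{\mathsf{TV}}$. As in \citet{wu2024}, the quantities
$\tilde C,\tilde C'$ and the factors hidden by $O(\cdot)$ and $\lesssim$ may
depend on every parameter of the problem, but not on $t$ or $T$.

\section{Background}

\paragraph{The sampling model.}
Fix a policy $\pi$ in a Markov decision process with a finite or countable state
space, transition kernel $P$, rewards $r(s,a)\in[0,1]$ and discount factor
$\gamma\in[0,1)$. Let $\mu$ be the stationary distribution of the states under
$\pi$. The data are i.i.d.\ tuples $(s_t,a_t,s_t',r_t)$ with $s_t\sim\mu$,
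$a_t\sim\pi(\cdot\mid s_t)$, $s_t'\sim P(\cdot\mid s_t,a_t)$ and
$r_t=r(s_t,a_t)$. By stationarity, $s_t'\sim\mu$ as well.

\paragraph{Linear approximation of the value function.}
The value of the policy at state $s$ is approximated by $\phi(s)^\top\theta$,
where $\phi(s)\in\R^d$ and $\|\phi(s)\|\le1$. Let $\lambda_0$ be the smallest
eigenvalue of $\E[\phi(s_t)\phi(s_t)^\top]$. We assume $\lambda_0>0$ and
abbreviate
\[
\lambda:=(1-\gamma)\lambda_0\in(0,1].
\]
Define
\[
A_t=\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_t')\big)^\top,\qquad
b_t=r_t\phi(s_t),\qquad A=\E A_t,\qquad b=\E b_t .
\]
The matrix $A$ is invertible (Lemma~\ref{lem:step}), and the target
$\theta^\star=A^{-1}b$ solves the projected Bellman equation
\citep{tsitsiklis1997}. Note that $\|A_t\|\le2$, and that the noise
$\varepsilon_t=A_t\theta^\star-b_t$ is centered and bounded by
$2\|\theta^\star\|+1$. Set
\[
\Gamma=\E[\varepsilon_t\varepsilon_t^\top],\qquad
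\Lambda^\star=A^{-1}\Gamma A^{-\top}.
\]
We assume that $\Gamma$ is invertible, since the bounds below are otherwise
vacuous.

\paragraph{TD learning with Polyak--Ruppert averaging.}
From a deterministic $\theta_0$, the algorithm computes
$\theta_t=\theta_{t-1}-\eta_t(A_t\theta_{t-1}-b_t)$ and returns the average of
$\theta_1,\dots,\theta_T$. The error $\Delta_t=\theta_t-\theta^\star$ therefore
obeys
\begin{equation}\label{eq:rec}
\Delta_t=(I-\eta_tA_t)\Delta_{t-1}-\eta_t\varepsilon_t,
\end{equation}
and the error of the output is $\bar\Delta_T=\frac1T\sum_{t=1}^T\Delta_t$.

\section{Results}

\subsection{The Berry--Esseen bound}

\begin{theorem}\label{thm:main}
Let $\eta_t=\eta_0t^{-\alpha}$ with $\alpha\in(\frac12,1)$ and
$0<\eta_0\le\frac14$, and put
\[
B_1=\sqrt{\frac{\eta_0\,\Tr(\Gamma)\|\Gamma^{-1}\|}
{(1-\alpha)(1-\gamma)\lambda_0}},
\qquad
B_2=\frac{\|\Gamma\|_\F\,\|\Gamma^{-1}\|}{(1-\gamma)\lambda_0\eta_0}.
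\]
There is a quantity $\tilde C$, independent of $T$, such that for every $T\ge1$,
\[
\dC\big(\sqrt T\,\bar\Delta_T,\N(0,\Lambda^\star)\big)
\le 91\,d^{1/4}B_1T^{-\alpha/2}+12\,B_2T^{\alpha-1}+\tilde C\,T^{-1/2}.
\]
In particular, $\alpha=\frac23$ gives the rate $O(T^{-1/3})$.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is the following. After
normalization, the error is $W_1+W_2+D$, where $W_1$ and $W_2$ are sums of
independent vectors over the two halves of the sample. Adding $D$ can change
membership in a convex set only if $W_1+W_2$ lies within $\|D\|$ of its boundary.
If $D$ depended on one half alone, we could condition on that half. The other,
nearly Gaussian, sum would then bound the probability of this event by
$O(\E\|D\|+T^{-1/2})$. In fact $D$ depends on both halves, but they interact only
through one product $M\Delta_m$, where $m=\lfloor T/2\rfloor$ and the matrix $M$
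is determined by the second half. The inequality $xy\le hx^2+y^2/h$ separates
this product.

{\bf Comparison with the statement of \citet{wu2024}.} Their Theorem~3.1 asserts,
for $\eta_0<\frac14$, that
\begin{equation}\label{eq:wu}
\begin{aligned}
\dC\big(\sqrt T\,\bar\Delta_T,\N(0,\Lambda^\star)\big)\lesssim{}&
\sqrt{\frac{\eta_0}{(1-\alpha)\lambda}}\,
\Tr(\Gamma)\|\Gamma^{-1}\|\,T^{-\alpha/2}\\
&+\frac{\sqrt{d\,\cond(\Gamma)}}{\lambda\eta_0}\,T^{\alpha-1}
+\tilde C\,T^{-1/2}+\tilde C'\,T^{2\alpha-2}.
\end{aligned}
\end{equation}
Since $\Tr(\Gamma)\|\Gamma^{-1}\|\ge d$, the quantity $d^{1/4}B_1$ is at most
$d^{-1/4}$ times the first coefficient in \eqref{eq:wu}. Since
$\|\Gamma\|_\F\le\sqrt d\,\|\Gamma\|$, the quantity $B_2$ is at most
$\sqrt{\cond(\Gamma)}$ times the second. Hence Theorem~\ref{thm:main} implies
\eqref{eq:wu}, with $\lesssim$ as defined in that paper and with $\tilde C'=0$.
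Section~\ref{sec:cond} shows that the factor $\sqrt{\cond(\Gamma)}$ absorbed here
is unavoidable.

{\bf Comparison with earlier proofs.} The proof in \citet{wu2024} has three main
parts: (i) the inequality of \citet{shao2022}, together with estimates for $T$
resampled trajectories; (ii) a series of bounds on sums of products of the
matrices $I-\eta_kA$; and (iii) an expansion of the finite-sample covariance in
terms of the solution of a Lyapunov equation. We start from the same
decomposition of the error. Part (i) is replaced by Lemma~\ref{lem:split} and a
single restart, and parts (ii) and (iii) by the short recursions of
Lemmas~\ref{lem:mse} and~\ref{lem:weights}. Apart from Pinsker's inequality, we
quote only the two classical facts in Theorem~\ref{thm:classical}, neither of
which concerns nonlinear statistics. \citet{butyrin2026} also restart the
recursion, at time $\lfloor\sqrt T\rfloor$. They then expand it to order fifteen
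and bound first and second resampling differences. Their longer argument gives a
better rate when $\alpha<\frac23$, which we do not recover.

\subsection{Dependence on the condition number}\label{sec:cond}

One may ask whether \eqref{eq:wu} holds with a \emph{universal} implied constant.
For $\alpha<\frac23$ it does, by Theorem~\ref{thm:main}. In that range our second
term is eventually smaller than our first, and the remaining values of $T$ are
absorbed by $\tilde C$. For $\alpha\ge\frac23$ it does not.

\begin{proposition}\label{prop:cond}
Fix $\alpha\in[\frac23,1)$. For every sufficiently large $\kappa$, there is an
instance with $d=2$, $\lambda=\frac18$, $\cond(\Gamma)=\kappa$ and
$\eta_0=1/\kappa$ such that
\[
\liminf_{T\to\infty}\;T^{1-\alpha}\,
\dC\big(\sqrt T\,\bar\Delta_T,\N(0,\Lambda^\star)\big)\ge\frac{\kappa^2}{2000}.
\]
\end{proposition}

On these instances, $T^{1-\alpha}$ times the right-hand side of \eqref{eq:wu} has
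a limit of order $\kappa^{3/2}$, while Theorem~\ref{thm:main} gives the correct
order $\kappa^2$. The proposition is proved in Appendix~\ref{app:cond} and is not
used in the proof of the theorem.

\section{Discussion}

We have derived the Berry--Esseen bound for averaged TD learning from a
mean-square contraction and the Berry--Esseen theorem for independent sums. The
structure of TD enters only through Lemma~\ref{lem:step} and the boundedness of
the samples. The argument therefore applies, with different constants, to any
linear SA scheme with i.i.d.\ data that has these two properties. We have not
optimized $\tilde C$, which includes a burn-in period. Because the remainder is
bounded by its norm, the method cannot detect the cancellation that allows
\citet{butyrin2026} to remove the term $T^{-\alpha/2}$. It would be interesting
to know whether their sharp rate has a comparably short proof.

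\begin{thebibliography}{99}\small

\bibitem[Ball(1993)]{ball1993}
K.~Ball. The reverse isoperimetric problem for Gaussian measure.
\emph{Discrete Comput. Geom.}, 10:411--420, 1993.

\bibitem[Bentkus(2005)]{bentkus2005}
V.~Bentkus. A Lyapunov-type bound in $\R^d$.
\emph{Theory Probab. Appl.}, 49(2):311--323, 2005.

\bibitem[Bhandari et~al.(2018)]{bhandari2018}
J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal
difference learning with linear function approximation. In \emph{COLT}, 2018.

\bibitem[Butyrin et~al.(2025)]{butyrin2025}
B.~Butyrin, E.~Moulines, A.~Naumov, S.~Samsonov, Q.-M.~Shao, and Z.-S.~Zhang.
Improved central limit theorem and bootstrap approximations for linear stochastic
approximation. arXiv:2510.12375, 2025.

\bibitem[Butyrin et~al.(2026)]{butyrin2026}
B.~Butyrin, E.~Moulines, A.~Naumov, and S.~Samsonov. Sharp Gaussian approximation
for Polyak--Ruppert averaged linear stochastic approximation.
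arXiv:2611.15442, 2026.

\bibitem[Cai et~al.(2026)]{cai2026}
Z.-J.~Cai, J.-C.~Yang, and Z.-S.~Zhang. Improved Berry--Esseen bounds for
multivariate nonlinear statistics in convex distance. arXiv:2610.10022, 2026.

\bibitem[Callaert and Janssen(1978)]{callaert1978}
H.~Callaert and P.~Janssen. The Berry--Esseen theorem for $U$-statistics.
\emph{Ann. Statist.}, 6(2):417--421, 1978.

\bibitem[Chan and Wierman(1977)]{chan1977}
Y.-K.~Chan and J.~Wierman. On the Berry--Esseen theorem for $U$-statistics.
\emph{Ann. Probab.}, 5(1):136--139, 1977.

\bibitem[Chung(1954)]{chung1954}
K.~L.~Chung. On a stochastic approximation method.
\emph{Ann. Math. Statist.}, 25(3):463--483, 1954.

\bibitem[Liu et~al.(2026)]{liu2026}
C.~Liu, S.-H.~Liu, Q.-M.~Shao, H.~Shi, and J.-Y.~Xu. Berry--Esseen bounds for
degenerate $U$-statistics. arXiv:2612.30656, 2026.

\bibitem[Polyak and Juditsky(1992)]{polyak1992}
B.~T.~Polyak and A.~B.~Juditsky. Acceleration of stochastic approximation by
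averaging. \emph{SIAM J. Control Optim.}, 30(4):838--855, 1992.

\bibitem[Rai\v{c}(2019)]{raic2019}
M.~Rai\v{c}. A multivariate Berry--Esseen theorem with explicit constants.
\emph{Bernoulli}, 25(4A):2824--2853, 2019.

\bibitem[Ruppert(1988)]{ruppert1988}
D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro
process. Technical Report 781, Cornell University, 1988.

\bibitem[Samsonov et~al.(2024)]{samsonov2024}
S.~Samsonov, E.~Moulines, Q.-M.~Shao, Z.-S.~Zhang, and A.~Naumov. Gaussian
approximation and multiplier bootstrap for Polyak--Ruppert averaged linear
stochastic approximation with applications to TD learning.
In \emph{NeurIPS}, 2024.

\bibitem[Shao and Zhang(2022)]{shao2022}
Q.-M.~Shao and Z.-S.~Zhang. Berry--Esseen bounds for multivariate nonlinear
statistics with applications to M-estimators and stochastic gradient descent
algorithms. \emph{Bernoulli}, 28(3):1548--1576, 2022.

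\bibitem[Sutton(1988)]{sutton1988}
R.~S.~Sutton. Learning to predict by the methods of temporal differences.
\emph{Machine Learning}, 3:9--44, 1988.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tsitsiklis1997}
J.~N.~Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with
function approximation. \emph{IEEE Trans. Automat. Control}, 42(5):674--690, 1997.

\bibitem[Wu et~al.(2024)]{wu2024}
W.~Wu, G.~Li, Y.~Wei, and A.~Rinaldo. Statistical inference for policy evaluation
with temporal difference learning. arXiv:2410.16106, 2024. We refer to the
version in \emph{Reinforcement Learning Journal}, 7, 2026.

\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Preliminaries}

\subsection{Basic facts about the TD recursion}

The increments $\delta_t:=\eta_{t+1}^{-1}-\eta_t^{-1}$ satisfy
$0<\delta_t\le t^{\alpha-1}/\eta_0$. We may therefore fix an integer $t_0\ge1$,
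independent of $T$, such that
\begin{equation}\label{eq:t0}
\delta_t\le\lambda/4\qquad\text{for all }t\ge t_0 .
\end{equation}

The first lemma says that a TD step contracts in mean square.

\begin{lemma}\label{lem:step}
Let $0<\eta\le\frac14$ and $x\in\R^d$, and let $\xi$ be a centered random vector,
possibly dependent on $A_t$. Then
\begin{equation}\label{eq:step}
\E\|(I-\eta A_t)x-\eta\xi\|^2\le(1-\lambda\eta)\|x\|^2+2\eta^2\,\E\|\xi\|^2 .
\end{equation}
Moreover, $\|I-\eta A\|\le1-\lambda\eta/2$; in particular, $A$ is invertible.
\end{lemma}

\begin{proof}
Put $y=\phi(s_t)^\top x$ and $y'=\phi(s_t')^\top x$. These have the same law, so
$\E[yy']\le\E[y^2]$ and
\begin{align*}
x^\top Ax&=\E[y^2]-\gamma\,\E[yy']\ge(1-\gamma)\E[y^2]\ge\lambda\|x\|^2,\\
\E\|A_tx\|^2&\le\E[(y-\gamma y')^2]
=(1+\gamma^2)\E[y^2]-2\gamma\,\E[yy']\le2x^\top Ax .
\end{align*}
The left-hand side of \eqref{eq:step} is therefore
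\[
\|x\|^2-2\eta\,x^\top Ax+\eta^2\,\E\|A_tx+\xi\|^2
\le\|x\|^2-(2\eta-4\eta^2)\,x^\top Ax+2\eta^2\,\E\|\xi\|^2,
\]
and $2\eta-4\eta^2\ge\eta$ gives \eqref{eq:step}. Taking $\xi=0$ and using
Jensen's inequality, we get
$\|I-\eta A\|\le\sqrt{1-\lambda\eta}\le1-\lambda\eta/2$.
\end{proof}

\begin{lemma}\label{lem:mse}
With $c=4\Tr(\Gamma)/\lambda$, we have
$\E\|\Delta_{t-1}\|^2\le c\,\eta_t+O(t^{-2})$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $u_t=\E\|\Delta_{t-1}\|^2$. Applying \eqref{eq:step} to \eqref{eq:rec},
conditionally on $\Delta_{t-1}$, gives
$u_{t+1}\le(1-\lambda\eta_t)u_t+\frac12c\lambda\eta_t^2$. Equivalently,
\[
u_{t+1}-c\eta_{t+1}\le(1-\lambda\eta_t)(u_t-c\eta_t)
+c\big(\eta_t-\eta_{t+1}-\tfrac12\lambda\eta_t^2\big).
\]
Since $\eta_t-\eta_{t+1}\le\delta_t\eta_t^2$, the last term is negative for
$t\ge t_0$. For such $t$, it follows that
$u_t-c\eta_t\le u_{t_0}\exp(-\lambda\eta_t(t-t_0))=O(t^{-2})$. The finitely many
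$t<t_0$ affect only the implied constant.
\end{proof}

The weight of the $t$-th sample in the averaged error is
\[
Q_t=\eta_t\sum_{j=t}^T\prod_{k=t+1}^j(I-\eta_kA),
\]
where an empty product equals $I$. The next lemma shows that $Q_t$ is close to
$A^{-1}$ on average over $t$.

\begin{lemma}\label{lem:weights}
Let $T\ge t_0$ and $R_t=I-AQ_t$. Then
\[
\sum_{t=1}^T\|R_t\|\le\frac{8}{\lambda\eta_T}.
\]
Moreover, $\|R_t\|\le1$ for $t_0\le t\le T$, and $\|R_t\|\le2t_0^\alpha$ for
$1\le t<t_0$.
\end{lemma}

\begin{proof}
Set $Q_{T+1}=0$, so that $R_{T+1}=I$. For $1\le t\le T$, the definition gives
$Q_t/\eta_t=I+(I-\eta_{t+1}A)Q_{t+1}/\eta_{t+1}$. Multiplying by $A$ and
rearranging,
\[
\frac{R_t}{\eta_t}=(I-\eta_{t+1}A)\frac{R_{t+1}}{\eta_{t+1}}-\delta_tI .
\]
By Lemma~\ref{lem:step}, this implies
\begin{equation}\label{eq:back}
\frac{\|R_t\|}{\eta_t}
\le\Big(\frac1{\eta_{t+1}}-\frac\lambda2\Big)\|R_{t+1}\|+\delta_t .
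\end{equation}
The sum of \eqref{eq:back} over $1\le t\le T$ telescopes to
\[
\frac{\|R_1\|}{\eta_1}+\frac\lambda2\sum_{t=2}^{T+1}\|R_t\|
\le\frac1{\eta_{T+1}}+\sum_{t=1}^T\delta_t
\le\frac2{\eta_{T+1}}\le\frac4{\eta_T}.
\]
As $1/\eta_1\ge\lambda/2$, the first claim follows.

If $t\ge t_0$ and $\|R_{t+1}\|\le1$, then by \eqref{eq:t0} the right-hand side of
\eqref{eq:back} is at most $\eta_t^{-1}+2\delta_t-\lambda/2\le\eta_t^{-1}$.
Backward induction from $R_{T+1}=I$ gives the second claim. For $t<t_0$, summing
\eqref{eq:back} from $t$ to $t_0-1$ gives $\|R_t\|/\eta_t\le2/\eta_{t_0}$, which
implies the third.
\end{proof}

\subsection{Gaussian approximation}

We quote the Berry--Esseen theorem for independent sums \citep{bentkus2005} and
the bound on the Gaussian measure near a convex boundary \citep{ball1993}. The
constants come from \citet[Theorems~1.1 and~1.2 and Proposition~1.1]{raic2019}.

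\begin{theorem}\label{thm:classical}
Let $Z\sim\N(0,I)$ in $\R^d$.
\begin{enumerate}
\item[(a)] If $\xi_1,\dots,\xi_n$ are independent centered random vectors whose
covariances sum to $I$, then
$\dC(\sum_i\xi_i,Z)\le(42d^{1/4}+16)\sum_i\E\|\xi_i\|^3$.
\item[(b)] For every convex set $\cC$ and every $u\ge0$, we have
$\PP(\dist(Z,\partial\cC)\le u)\le2d^{1/4}u$.
\end{enumerate}
\end{theorem}

The following lemma takes the place of a Berry--Esseen theorem for nonlinear
statistics. It allows $U_j$ to depend on $W_j$ in an arbitrary way.

\begin{lemma}\label{lem:split}
Let $(W_1,U_1)$ and $(W_2,U_2)$ be independent random elements of
$\R^d\times[0,\infty)$, and let $X$ be a random vector with
$\|X-W_1-W_2\|\le U_1+U_2$. Let $V_1,V_2\succeq\frac14I$ be fixed matrices, and
put $\rho_j=\dC(W_j,\N(0,V_j))$. Then
\[
\dC\big(X,\N(0,V_1+V_2)\big)\le3(\rho_1+\rho_2)+8d^{1/4}\,\E[U_1+U_2].
\]
\end{lemma}

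\begin{proof}
Let $W=W_1+W_2$. Replacing one summand at a time by an independent Gaussian,
conditionally on the other summand, gives
$\dC(W,\N(0,V_1+V_2))\le\rho_1+\rho_2$. It remains to compare $X$ with $W$.

Fix a convex Borel set $\cC$ other than $\emptyset$ and $\R^d$. For $u\ge0$, let
\[
S(u)=\{x:\dist(x,\partial\cC)\le2u\}
=\{x:\dist(x,\cC)\le2u\}\setminus\{x:\dist(x,\cC^c)>2u\}.
\]
A vector with law $\N(0,V_j)$ can be written as $Z/2$ plus an independent vector.
By Theorem~\ref{thm:classical}(b), it falls in any given translate of $S(u)$ with
probability at most $8d^{1/4}u$. Since $S(u)$ is the difference of two nested
convex sets, we deduce
\begin{equation}\label{eq:shell}
\PP\big(w+W_j\in S(u)\big)\le2\rho_j+8d^{1/4}u
\qquad\text{for all }w\in\R^d,\ u\ge0 .
\end{equation}
If exactly one of $X$ and $W$ lies in $\cC$, then the segment between them meets
$\partial\cC$, and so $\dist(W,\partial\cC)\le2\max\{U_1,U_2\}$. Hence
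\[
|\PP(X\in\cC)-\PP(W\in\cC)|
\le\PP\big(W\in S(U_1)\big)+\PP\big(W\in S(U_2)\big).
\]
Conditioning on $(W_1,U_1)$ and applying \eqref{eq:shell} to $W_2$ bounds the
first term by $2\rho_2+8d^{1/4}\E U_1$. By symmetry, the second is at most
$2\rho_1+8d^{1/4}\E U_2$.
\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\dC\le1$ and $\tilde C$ may be enlarged, we may assume that $T$ exceeds
any threshold that depends only on the problem. By affine invariance, the
quantity to be bounded is $\dC(X,\N(0,I))$, where
\[
X=\sqrt T\,\Gamma^{-1/2}A\,\bar\Delta_T .
\]

\paragraph{Step 1: Decomposing the error.}
Write \eqref{eq:rec} as
$\Delta_t=(I-\eta_tA)\Delta_{t-1}-\eta_t\big(\varepsilon_t+(A_t-A)\Delta_{t-1}\big)$.
Unrolling this recursion and summing over time,
\[
\sum_{t=1}^T\Delta_t=Q_1(\eta_1^{-1}I-A)\Delta_0
-\sum_{t=1}^TQ_t\big(\varepsilon_t+(A_t-A)\Delta_{t-1}\big).
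\]
Let $K_t=-T^{-1/2}\Gamma^{-1/2}AQ_t=T^{-1/2}\Gamma^{-1/2}(R_t-I)$. By
Lemma~\ref{lem:weights},
\begin{equation}\label{eq:K}
\|K_t\|^2\le\frac{4\|\Gamma^{-1}\|}{T}\quad\text{for }t_0\le t\le T,
\qquad
\max_{1\le t\le T}\|K_t\|^2=O(T^{-1}).
\end{equation}
Put $m=\lfloor T/2\rfloor$, $J_1=\{1,\dots,m\}$ and $J_2=\{m+1,\dots,T\}$. Then
\[
X=x_0+W_1+W_2+D_1+D_2,\qquad
W_j=\sum_{t\in J_j}K_t\varepsilon_t,\qquad
D_j=\sum_{t\in J_j}K_t(A_t-A)\Delta_{t-1},
\]
where $x_0=K_1(A-\eta_1^{-1}I)\Delta_0$ is deterministic and
$\|x_0\|=O(T^{-1/2})$.

\paragraph{Step 2: Approximating $W_1$ and $W_2$.}
The covariance of $W_j$ is $V_j=\sum_{t\in J_j}K_t\Gamma K_t^\top$. We have
\[
T\,K_t\Gamma K_t^\top-I
=\Gamma^{-1/2}\big(R_t\Gamma R_t^\top-R_t\Gamma-\Gamma R_t^\top\big)\Gamma^{-1/2}.
\]
By Lemma~\ref{lem:weights}, the Frobenius norm of this matrix is at most
$3\|\Gamma\|_\F\|\Gamma^{-1}\|\|R_t\|$ for $t\ge t_0$, and is $O(1)$ for $t<t_0$.
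Since $|J_j|=T/2+O(1)$, the bound on $\sum_t\|R_t\|$ yields
\begin{equation}\label{eq:cov}
\|V_1-\tfrac12I\|_\F+\|V_2-\tfrac12I\|_\F\le24B_2T^{\alpha-1}+O(T^{-1}).
\end{equation}
In particular, $V_1,V_2\succeq\frac14I$ for large $T$. By \eqref{eq:K}, the
independent vectors $V_j^{-1/2}K_t\varepsilon_t$, $t\in J_j$, are then uniformly
$O(T^{-1/2})$ in norm. Theorem~\ref{thm:classical}(a) gives
\begin{equation}\label{eq:rho}
\rho_j:=\dC\big(W_j,\N(0,V_j)\big)=O(T^{-1/2}).
\end{equation}

\paragraph{Step 3: Bounding $D_1$ and $D_2$.}
The summands of $D_j$ are martingale differences, and
$\E\|(A_t-A)x\|^2\le\E\|A_tx\|^2\le4\|x\|^2$ for every fixed $x$. We combine
\eqref{eq:K}, Lemma~\ref{lem:mse} and
$\sum_{t=1}^T\eta_t\le\eta_0T^{1-\alpha}/(1-\alpha)$ to obtain
\begin{equation}\label{eq:D}
\E\|D_1\|^2+\E\|D_2\|^2\le4\sum_{t=1}^T\|K_t\|^2\,\E\|\Delta_{t-1}\|^2
\le64B_1^2T^{-\alpha}+O(T^{-1}).
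\end{equation}

\paragraph{Step 4: Separating the two halves.}
Of the terms in Step~1, only $D_2$ involves both halves of the sample. Let
$\Pi_m=I$ and $\Pi_t=(I-\eta_tA_t)\Pi_{t-1}$ for $t>m$. The sequence
$\Delta_t-\Pi_t\Delta_m$ solves \eqref{eq:rec} started from $0$ at time $m$.
Therefore both
\[
M:=\sum_{t\in J_2}K_t(A_t-A)\Pi_{t-1}
\qquad\text{and}\qquad
D_2-M\Delta_m=\sum_{t\in J_2}K_t(A_t-A)(\Delta_{t-1}-\Pi_{t-1}\Delta_m)
\]
are functions of the samples in $J_2$ alone.

Applying \eqref{eq:step} with $\xi=0$ to each column gives
$\E\|\Pi_t\|_\F^2\le d(1-\lambda\eta_T)^{t-m}$ for $m\le t\le T$. The summands of
$M$ are also martingale differences, so
\[
\E\|M\|_\F^2\le4\sum_{t\in J_2}\|K_t\|^2\,\E\|\Pi_{t-1}\|_\F^2
\le O(T^{-1})\cdot\frac{d}{\lambda\eta_T}=O(T^{\alpha-1}).
\]
Lemma~\ref{lem:mse} gives $\E\|\Delta_m\|^2=O(T^{-\alpha})$. Hence the variables
\[
Y_1=T^{\alpha-1/2}\|\Delta_m\|^2,\qquad Y_2=T^{1/2-\alpha}\|M\|_\F^2
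\]
both have expectation $O(T^{-1/2})$, and
$\|M\Delta_m\|\le\sqrt{Y_1Y_2}\le Y_1+Y_2$. Now define
\[
U_1=\|x_0+D_1\|+Y_1,\qquad U_2=\|D_2-M\Delta_m\|+Y_2 .
\]
The pair $(W_j,U_j)$ is a function of the samples in $J_j$, so the two pairs are
independent. The triangle inequality gives $\|X-W_1-W_2\|\le U_1+U_2$, and
\eqref{eq:D} gives
\begin{equation}\label{eq:U}
\begin{aligned}
\E[U_1+U_2]&\le\|x_0\|+\E\|D_1\|+\E\|D_2\|+2\,\E[Y_1+Y_2]\\
&\le8\sqrt2\,B_1T^{-\alpha/2}+O(T^{-1/2}).
\end{aligned}
\end{equation}

\paragraph{Completing the proof.}
Let $V=V_1+V_2$. We insert \eqref{eq:rho} and \eqref{eq:U} into
Lemma~\ref{lem:split}. Since $64\sqrt2<91$,
\begin{equation}\label{eq:finite}
\dC\big(X,\N(0,V)\big)\le91\,d^{1/4}B_1T^{-\alpha/2}+O(T^{-1/2}).
\end{equation}
The eigenvalues $\nu_i$ of $V$ are at least $\frac12$, and
$\nu-1-\log\nu\le(\nu-1)^2$ for $\nu\ge\frac12$. By Pinsker's inequality
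$d_{\mathsf{TV}}^2\le\frac12\mathsf{KL}$,
\[
d_{\mathsf{TV}}\big(\N(0,V),\N(0,I)\big)^2
\le\frac14\sum_{i=1}^d(\nu_i-1-\log\nu_i)\le\frac14\|V-I\|_\F^2 .
\]
Together with \eqref{eq:cov}, this shows that
$\dC(\N(0,V),\N(0,I))\le12B_2T^{\alpha-1}+O(T^{-1})$. Adding
\eqref{eq:finite} proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:cond}}\label{app:cond}

\paragraph{The instance.}
Take four states $(i,\sigma)\in\{1,2\}\times\{\pm1\}$, a single action, and
$\gamma=\frac34$. A transition redraws $i$ uniformly and, independently, keeps
$\sigma$ with probability $\frac56$ and flips it otherwise. Thus $\mu$ is
uniform. Let $\phi(i,\sigma)=\sigma e_i$, where $e_1,e_2$ is the standard basis
of $\R^2$. The reward is $1$ if $i=1$ and $\kappa^{-1/2}$ if $i=2$, where
$\kappa>4$. Then
\[
\lambda_0=\tfrac12,\qquad \theta^\star=0,\qquad
A=\frac18\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad
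\Gamma=\frac12\begin{pmatrix}1&0\\0&1/\kappa\end{pmatrix}.
\]
With $\eta_0=1/\kappa$, we have $B_1^2\le10/(1-\alpha)$.

\paragraph{Bounding the variance from below.}
Let $v=V_{22}$, with $V$ as in Appendix~\ref{app:main}. By
Lemma~\ref{lem:weights} with $\lambda=\frac18$,
\[
v=\frac1T\sum_{t=1}^T\Big[\kappa\,(R_t)_{21}^2+\big(1-(R_t)_{22}\big)^2\Big]
\ge1+\frac\kappa T\sum_{t=1}^T(R_t)_{21}^2-\frac{128}{T\eta_T}.
\]
Consider the indices $t$ for which $\tau:=(T-t)\eta_T$ lies in $[1,2]$. For large
$T$, there are at least $\eta_T^{-1}-1$ of them. They satisfy $T-t=o(T)$, so
$\eta_k/\eta_T\to1$ uniformly over $t\le k\le T$. Hence $Q_t$ is, up to $o(1)$, a
Riemann sum for $\int_0^\tau e^{-uA}\,\mathrm{d}u$, and $R_t=e^{-\tau A}+o(1)$
uniformly over these indices. On $[1,2]$ we have
$(e^{-\tau A})_{21}=\frac12(e^{-\tau/4}-e^{-\tau/2})\ge0.086>\frac1{12}$. For
large $T$, it follows that
\[
v-1\ge\Big(\frac\kappa{144}-128\Big)\kappa\,T^{\alpha-1}.
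\]

\paragraph{Completing the proof.}
Take $\kappa$ large enough that the last bound is positive, and let $\Phi$ be the
standard normal distribution function. By \eqref{eq:cov}, $v\to1$. Testing on the
half-plane $\{x:x_2\le1\}$ and using $\Phi'(1)/2>\frac19$, we find, for large $T$,
\[
\dC\big(\N(0,V),\N(0,I)\big)\ge\Phi(1)-\Phi(v^{-1/2})\ge\frac{v-1}9 .
\]
We subtract \eqref{eq:finite}, noting that $T^{-\alpha/2}\le T^{\alpha-1}$ for
$\alpha\ge\frac23$. This gives
\[
\liminf_{T\to\infty}\;T^{1-\alpha}\,\dC\big(X,\N(0,I)\big)
\ge\frac\kappa9\Big(\frac\kappa{144}-128\Big)
-91\cdot2^{1/4}\sqrt{\frac{10}{1-\alpha}},
\]
which is at least $\kappa^2/2000$ once $\kappa$ is large. \qed

\end{document}
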